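# The Limits of (α, λ)-Reduction in Robust Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust collaborative learning is commonly analyzed through *$(\alpha,\lambda)$-reduction*: mixing must multiply the variance of the correct models by at most $\alpha$, and the squared shift of their mean must be at most $\lambda$ times the initial variance. We ask which pairs $(\alpha,\lambda)$ are achievable in $K$ asynchronous rounds when a fraction $\varepsilon=f/n$ of the nodes is faulty. The two parameters turn out to be in conflict. Below $\lambda_0=2f/(n-3f)$, no number of rounds drives $\alpha$ to zero. From $\lambda_0$ on, the best $\alpha$ has order $\varepsilon^{2K}/\min\{\lambda,1\}$ as $\varepsilon\to0$. The sharp constant is $0.0840\ldots$ when $\varepsilon\ll\lambda\ll1$, and $3$ when $\lambda\ge1$. We also prove that one round can achieve $\alpha<1$ exactly when $n>4f$. This extends learning with one round per step and linear gradient overhead from $n\ge11f$ to $n\ge(4+c)f$, for every $c>0$. All results hold in every dimension.

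## 1. Introduction

In collaborative learning, $n$ nodes train a model without a server. They alternate local gradient steps with a *coordination phase* that mixes their models. When the network is asynchronous and $f$ nodes may behave arbitrarily, mixing cannot be an exact average. The correct nodes remain in disagreement, and their mean moves.

**Reduction.** Farhadkhani et al. (2023) measure these two errors by numbers $\alpha$ and $\lambda$, and prove that momentum SGD is robust whenever $\alpha<1$ and $\lambda<\infty$. Their algorithm, MoNNA, mixes by nearest neighbor averaging (NNA). For $n\ge11f$, one round of NNA gives $\alpha,\lambda=O(f/n)$, and hence a gradient overhead linear in $f$. For $n>5f$, their analysis needs $O(\log n)$ rounds and gives a quadratic overhead.

**The question.** The criterion has so far served to certify particular algorithms. We study the criterion itself: *which pairs $(\alpha,\lambda)$ can a coordination phase achieve?*

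**Table 1.** Guarantees for fixed $K$ and $c>0$, with $\varepsilon=f/n$. All rows except the third are asynchronous.

| Mixing | Rounds | Condition | $\alpha$ | $\lambda$ |
|---|---|---|---|---|
| NNA | $K$ | $n\ge11f$ | $O(\varepsilon^K)$ | $O(\varepsilon)$ |
| NNA | $O(\log n)$ | $n\ge(5+c)f$ | $O(\varepsilon)$ | $O(f^2/n)$ |
| Gaucher et al. (2025) | $1$ | $n>5f$ | $O(\varepsilon)$ | $O(\varepsilon)$ |
| Pivoted trimming (here) | $1$ | $n>4f$, **optimal** | $<1$ | $<1$ |
| Uniform weights (here) | $K$ | $n\ge4.29f$ | $O(\varepsilon^{2K-1})$, **optimal order** | $2f/(n-3f)$ |
| Parabolic weights (here) | $K$ | $\varepsilon\to0$ | $(3+o(1))\varepsilon^{2K}$, **optimal** | $1/4$ |

### 1.1 Prior Work

Gaucher et al. (2025) and El Mrini et al. (2025) establish reduction for sparse and sampled synchronous networks. The former also prove a limit on the breakdown point. El-Mhamdi et al. (2021) bound the unavoidable mean shift in terms of the diameter of the inputs, and we adapt their argument in Lemma 5. They tolerate $n>3f$ using additional communication. To our knowledge, no trade-off between $\alpha$, $\lambda$ and $K$ was known.

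Approximate agreement usually measures disagreement by the range (Dolev et al., 1986; Fekete, 1987) or by an enclosing radius (Melnyk, 2026; Milentijević & Schmid, 2026). Függer et al. (2021) show that the asymptotic contraction of the range per round is at least $1/(\lceil n/f\rceil+1)$. The induction in our Lemma 1 is their valency argument. With reliable broadcast, trimming contracts the range when $n>4f$ (Abraham et al., 2004). These results do not determine $\alpha$, because the squared range can exceed the variance by a factor of order $n$.

The coordinate-wise treatment of variance and the second-moment bound for trimmed values follow Allouah et al. (2023). Our pivoted rule uses the W-MSR filter of LeBlanc et al. (2013). Related conflicts between accuracy and sensitivity arise in statistical estimation (Kamath et al., 2023; Iverson et al., 2026).

### 1.2 Contributions

**The achievable pairs.** Theorem 1 gives matching upper and lower bounds. The lower bounds allow arbitrary messages, unlimited memory and the use of identities. In particular, one round of NNA has the optimal order of $\alpha$ among schemes with $\lambda=O(\varepsilon)$. With $K$ rounds, the optimal order is $\varepsilon^{2K-1}$ rather than $\varepsilon^K$.

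**The resilience of one round.** Theorem 2 identifies the threshold $n>4f$. Farhadkhani et al. attribute the contraction of NNA to *pivoting* on a node's own value. We show that pivoting is unnecessary for $n\ge4.29f$, and that rules without it fail just above $4f$.

**Chains.** Our main tool turns the design of a protocol into a question about sequences of real vectors: how far can the mean travel if only $f$ entries change at a time? An explicit potential function then yields the sharp constant.

### 1.3 Paper Organization

Section 2 gives the model. Section 3 presents the schemes and the results. Section 4 explains the analysis, and Section 5 concludes. The appendices contain the proofs of the theorems.

## 2. Problem Statement

Throughout, $f\ge1$, $n>3f$, and
$$m=n-f,\qquad r=n-3f,\qquad \varepsilon=f/n,\qquad \lambda_0=2f/r .$$
For a finite family $x$ of vectors, $\bar x$ is its mean, $\Gamma(x)$ is the mean of $\|x_i-\bar x\|^2$, and $s(x)=\sqrt{\Gamma(x)}$. A subscript $C$ restricts these quantities to the indices in $C$.

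**Communication model.** We use the rounds of MoNNA, treating its signed echo broadcast as a black box. Node $i$ has an input $x_i\in\mathbb R^d$. In each round it broadcasts one message and hears from $m$ nodes, including itself. The adversary chooses these nodes, and late messages are discarded. A faulty node may send anything, but all correct nodes that hear it in a round receive the same message. A *$K$-round scheme* is any deterministic protocol of this form, after which node $i$ outputs $y_i\in\mathbb R^d$.

**Definition 1** (Farhadkhani et al., 2023). A scheme guarantees *$(\alpha,\lambda)$-reduction* if, in every execution and for every set $C$ of $m$ nodes that follow the scheme,
$$\Gamma_C(y)\le\alpha\,\Gamma_C(x),\qquad \|\bar y_C-\bar x_C\|^2\le\lambda\,\Gamma_C(x).$$

Both parameters are always finite. Let $\alpha_K(\lambda)$ be the infimum of the values of $\alpha$ that $K$-round schemes achieve with a given $\lambda$.

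**Dimension.** A scalar scheme can be run on each coordinate, and the inequalities add up. Conversely, a scheme in $\mathbb R^d$ gives a scalar scheme by placing the inputs on one axis and projecting the outputs. The achievable pairs therefore do not depend on $d$, and we take $d=1$.

## 3. Optimal Mixing

### 3.1 Description

A node's *trimmed view* $t=(t_1\le\dots\le t_r)$ consists of its $m$ received values, without the $f$ smallest and the $f$ largest.

> **Algorithm 1: trimmed mixing with a rule $G:\mathbb R^r\to\mathbb R$.**
> In each of $K$ rounds, broadcast the current value and form the trimmed view $t$. Replace the value by $G(t)$ in the first round, and by $\bar t$ in later rounds.

We use rules $G(t)=\sum_j\omega_jt_j$, with $\sum_j\omega_j=1$, for three kinds of weights:

- *uniform:* $\omega_j=1/r$;
- *trapezoidal:* $\omega_j\propto\min\{j,\,r+1-j,\,h\}$, for an integer $1\le h\le r/2$;
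- *parabolic:* $\omega_j\propto j(r+1-j)$.

Section 4 defines a fourth, nonlinear rule.

For a list $z$, let $\operatorname{tr}(z)$ be the sum of the positive parts of its entries after the $f$ largest entries are discarded.

> **Algorithm 2: pivoted trimming, for $n>4f$.**
> Broadcast $x_i$ and receive a list $v$. Output $y_i=x_i+\eta g_i$, where
> $$g_i=\operatorname{tr}(v-x_i)-\operatorname{tr}(x_i-v),\qquad \eta=\frac{n-4f}{24m^2}.$$

### 3.2 Computation & Communication Costs

Both algorithms broadcast one vector per round, as NNA does. The weighted rules and Algorithm 2 take $O(dn\log n)$ operations per node and round. We do not claim an efficient implementation of the nonlinear rule, which is needed only for the constant in Theorem 1(c).

### 3.3 Contraction & Robustness

Let $\tau_*\approx1.8327$ be the unique solution of
$$2\tau=(1+e^{-\tau})(3+e^{-\tau}),\tag{1}$$
and put $\kappa=(1+e^{-\tau_*})/2$ and $c_*=\kappa^2/4=0.0840\ldots$

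**Theorem 1.** *Fix $K\ge1$, and let $n,f,\lambda$ vary with $\varepsilon\to0$.*

*(a) If $\lambda\le\lambda_0$, then $\alpha_K(\lambda)=(1-\sqrt{\lambda/\lambda_0})^2+o(1)$. The lower bound holds without the $o(1)$ for all $n,f,K$.*

*(b) Uniformly over $\lambda\ge\lambda_0$, we have $\alpha_K(\lambda)=\Theta\big(\varepsilon^{2K}/\min\{\lambda,1\}\big)$.*

*(c) If $\lambda\to0$ and $\lambda/\varepsilon\to\infty$, then $\alpha_K(\lambda)=(c_*+o(1))\,\varepsilon^{2K}/\lambda$.*

*(d) If $\lambda\ge1/4$, then $\alpha_K(\lambda)=(3+o(1))\,\varepsilon^{2K}$.*

We next consider large fractions of faults. A one-round scheme is *pivot-free* if the nodes broadcast their inputs and all apply the same function to the multiset of values they receive.

**Theorem 2.** *One round can guarantee reduction with $\alpha<1$ if and only if $n>4f$. Moreover:*

*(a) For $n>4f$, Algorithm 2 guarantees $(1-\delta,\delta)$-reduction with $\delta=(n-4f)^2/(288m^2)$.*

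*(b) One round with uniform weights is pivot-free and guarantees $(fm/(2r^2),\lambda_0)$-reduction. This gives $\alpha<1$ for $n\ge4.29f$.*

*(c) As $n/f$ tends to $4$ from above, every pivot-free scheme has $\alpha\ge9/8-o(1)$.*

At $n=11f$, part (b) gives $\alpha<0.079$, compared with the bound $0.988$ for NNA.

**Consequence for learning.** Assume smooth local losses, gradient variance at most $\sigma^2$, and heterogeneity at most $\zeta^2$ (Assumptions 1–3 of Farhadkhani et al., 2023). Let $Q$ be the average loss of the correct nodes. The proof of their Theorem 1, in their Appendix A.2, uses the coordination phase only through Definition 1. For $\alpha<1$, and with their step size and momentum, it shows that after $T$ steps each correct node returns $\hat\theta$ with
$$\mathbb E\|\nabla Q(\hat\theta)\|^2=O\Big(\sqrt{\tfrac{\sigma^2}{T}\big(\tfrac1n+\chi\big)}+\chi\zeta^2\Big),\qquad \chi=\lambda+\frac{(1+\lambda)\alpha}{(1-\alpha)^2}.\tag{2}$$
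As in that paper, (2) omits terms of order $1/T$ and treats the smoothness and the initial gap as constants.

**Corollary 1.** *Fix $c>0$ and let $n\ge(4+c)f$. Replace NNA in MoNNA by one round with uniform weights if $n\ge5f$, and by Algorithm 2 otherwise. Then, with the conventions of (2),*
$$\mathbb E\|\nabla Q(\hat\theta)\|^2=O_c\Big(\sqrt{\tfrac{\sigma^2(1+f)}{nT}}+\tfrac fn\zeta^2\Big).$$

*Proof.* If $n\ge5f$, then $\alpha\le1/2$ and $\alpha,\lambda=O(f/n)$. Otherwise $\delta\ge c^2/4608$ and $f/n>1/5$. In both cases $\chi=O_c(f/n)$. ∎

## 4. Analysis

### 4.1 Chains

**Definition 2.** A *chain* in $\mathbb R^N$ is a sequence $x^0,\dots,x^L$ in which consecutive vectors differ in at most $f$ coordinates. Write $s_k=s(x^k)$. A pair $(a,b)$ of nonnegative numbers is *$N$-admissible* if every chain in $\mathbb R^N$ satisfies
$$\bar x^L-\bar x^0\le b\,(s_0+s_L)+a\sum_{k=0}^Ls_k.\tag{3}$$

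The adversary can hide any one step of a chain from $m$ nodes. The outputs can therefore follow the mean along the chain only as fast as they are allowed to disagree, which accounts for the sum in (3). The other term accounts for the bias at the two ends.

**Lemma 1.** *If a $K$-round scheme guarantees $(\alpha,\lambda)$-reduction, then $(a,\sqrt\lambda)$ is $n$-admissible for*
$$a=2\sqrt\alpha\,\big(\lceil n/f\rceil+1\big)^{K-1}\Big(\sqrt{\tfrac n{n-1}}+\sqrt{\tfrac fm}\Big).$$

For a converse, we imitate the extension formula of McShane (1934) and define
$$G_{a,b}(t)=\inf\Big\{\bar x^0+b\,s_0+a\sum_{k=0}^Ls_k\ :\ x^0,\dots,x^L\text{ is a chain in }\mathbb R^r,\ x^L=t\Big\}.$$

**Lemma 2.** *If $(a,b)$ is $r$-admissible, then Algorithm 1 with $G_{a,b}$ guarantees reduction with*
$$\alpha=\frac{a^2m}{4r}\Big(\frac fr\Big)^{2K-2},\qquad \sqrt\lambda=\sqrt{\lambda_0}+(a+b)\sqrt{m/r}.$$

### 4.2 Admissible Pairs

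**Lemma 3.** *Let $\nu=f/N\le1$. Every $N$-admissible pair satisfies:*

*(i) $a\ge\sqrt{12}\,\nu$;*

*(ii) $a\ge2\nu/(5b)$, if $2\nu\le b^2\le1/5$;*

*(iii) $a\ge(\kappa-o(1))\,\nu/b$, as $b\to0$ and $b^2/\nu\to\infty$.*

*Conversely, let $\beta>0$ satisfy $\theta:=2(\beta+\nu)<1$, and put $\gamma=\sqrt{(1+3\theta)/(1-\theta)}$. Then:*

*(iv) the pair $\big(\gamma\nu(\kappa/\beta+2),\ \gamma\beta\big)$ is $N$-admissible.*

The chain behind (i) slides a uniform distribution along the line. In the chain behind (iii), most entries stay at zero, while a small group moves from $-(1+e^{-\tau})$ to $1+e^{\tau}$ at each time $\tau\in[-\tau_*,\tau_*]$. Rescaled copies of this trajectory define the potential function that proves (iv).

## 5. Concluding Remarks

Contraction and mean preservation cannot be optimized separately. For $\lambda_0\le\lambda\le1$, the best product $\alpha\lambda$ has order $(f/n)^{2K}$, and weighted trimmed means attain this order. We have not found the leading constant when $\lambda$ is a fixed multiple of $\lambda_0$ at or above it, or a fixed number below $1/4$. Our lower bounds concern the coordination phase in the model of Section 2. They do not limit learning algorithms that communicate in other ways.

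# Appendix

**Organization.** Appendix A proves Theorem 1, and Appendix B proves Theorem 2.

An execution is *clean* if all $n$ nodes follow the scheme. Definition 1 then applies to every set of $m$ nodes. We use two elementary facts.

**Unanimity.** If all inputs in $C$ are equal, Definition 1 forces every node of $C$ to output that value.

**Subsets.** If $x\in\mathbb R^N$ and $J\subseteq[N]$ omits at most a fraction $\theta<1$ of the indices, then
$$|\bar x_J-\bar x|\le\sqrt{\theta/(1-\theta)}\;s(x).\tag{4}$$
This is Cauchy–Schwarz applied to $\sum_i(\mathbf 1_J(i)/|J|-1/N)(x_i-\bar x)$.

## A. The Achievable Pairs

### A.1 Skeleton of the Proof of Theorem 1

**Step I:** Relate schemes to admissible pairs (Lemmas 1 and 2).

**Step II:** Bound the admissible pairs (Lemma 3).

**Step III:** Analyze the weighted rules.

**Lemma 4.** *Algorithm 1 guarantees $(\alpha'(f/r)^{2K-2},\lambda)$-reduction with the following values.*

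| Weights | $\alpha'$ | $\sqrt\lambda$ |
|---|---|---|
| uniform | $fm/(2r^2)$ | $\sqrt{\lambda_0}$ |
| trapezoidal | $2f^2m/(hr^2)$ | $\sqrt{\lambda_0}+\sqrt{2hm}/r$ |
| parabolic | $3f^2m/r^3$ | $\sqrt{\lambda_0}+\sqrt{m/(5r)}$ |

**Step IV:** Treat small $\lambda$.

**Lemma 5.** *Every scheme guaranteeing $(\alpha,\lambda)$-reduction satisfies $\sqrt\alpha+\sqrt{\lambda/\lambda_0}\ge1$.*

### A.2 Proof of Theorem 1

**Lower bounds.** Lemma 5 gives (a). In Lemma 1 we have $a=(2+o(1))\sqrt\alpha\,\varepsilon^{1-K}$. Apply Lemma 3 with $N=n$ and $b=\sqrt\lambda$. Part (i) gives (d), and also (b) for $\lambda>1/5$. Part (ii) gives the rest of (b), since $\lambda_0\ge2\varepsilon$. Part (iii) gives (c).

**Upper bound in (a).** Let $z$ be the output with uniform weights. Output $(1-\eta)x_i+\eta z_i$, where $\eta=\sqrt{\lambda/\lambda_0}$. By Lemma 4, the mean shifts by at most $\sqrt\lambda\,s_C(x)$. The new standard deviation is at most $(1-\eta)s_C(x)+\eta s_C(z)\le(1-\eta+o(1))s_C(x)$.

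**Upper bound in (b).** We may assume $m\le2r$ and, by monotonicity, $\lambda\le1$. If $\lambda_0\le\lambda<8\lambda_0$, uniform weights give $\alpha'\le f/r\le16f^2/(r^2\lambda)$.

Otherwise take trapezoidal weights with $h=\lfloor\lambda r/16\rfloor\ge1$, so that $h\ge\lambda r/32$. The last column of Lemma 4 is at most $\sqrt{\lambda/8}+\sqrt\lambda/2\le\sqrt\lambda$, and $\alpha'\le128f^2/(r^2\lambda)$.

**Upper bound in (c).** Fix $0<\eta<1$, and use Lemma 3(iv) with $N=r$ and $\beta=(1-\eta)\sqrt\lambda$. This gives an admissible pair with $b\sim\beta$ and $a\sim\kappa\varepsilon/\beta$. Both $a$ and $\sqrt{\lambda_0}$ are $o(\sqrt\lambda)$, so the scheme of Lemma 2 eventually respects the budget $\lambda$. Its contraction is $(c_*+o(1))\varepsilon^{2K}/((1-\eta)^2\lambda)$. Let $\eta\to0$.

**Upper bound in (d).** Use parabolic weights, whose $\lambda$ tends to $1/5$. ∎

### A.3 Proof of Lemma 1

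We use only clean executions. For a uniformly random $m$-set $C$ and any $z\in\mathbb R^n$,
$$\mathbb E\,\bar z_C=\bar z,\qquad \mathbb E\,\Gamma_C(z)=\frac{(m-1)n}{m(n-1)}\,\Gamma(z).$$
The last factor lies in $(0,1]$. Averaging Definition 1 over $C$ therefore gives
$$s(y)\le\sqrt\alpha\,s(x),\qquad|\bar y-\bar x|\le\sqrt\lambda\,s(x).\tag{5}$$

A *prefix* $\pi$ of length $k$ specifies whom each node hears in the first $k$ rounds. Let $I(x,\pi)$ be the convex hull of the finitely many numbers $\bar y_C$, over all $m$-sets $C$ and all executions from $x$ that extend $\pi$.

**Overlap.** Suppose that $(x,\pi)$ and $(x',\pi')$ have prefixes of equal length and leave the nodes of some $m$-set $C$ in the same states. Extend both by letting the nodes of $C$ hear only $C$. Their outputs agree, so $I(x,\pi)$ and $I(x',\pi')$ intersect.

**The last round.** Let $\pi$ have length $K-1$, and let $y,y'$ be the outputs of two extensions. The adversary chooses each node's last view separately. Thus every $z$ with $z_i\in\{y_i,y_i'\}$ is a possible output. Choosing the $z_i$ by independent fair coins and using (5), we obtain
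$$\alpha\Gamma(x)\ge\mathbb E\,\Gamma(z)\ge\frac{n-1}{n^2}\sum_i\frac{(y_i-y_i')^2}4\ge\frac{n-1}{4n}(\bar y-\bar y')^2.$$
Also $|\bar y_C-\bar y|\le\sqrt{f/m}\sqrt\alpha\,s(x)$, by (4) and (5). Hence $I(x,\pi)$ has length at most
$$2\sqrt\alpha\,s(x)\Big(\sqrt{\tfrac n{n-1}}+\sqrt{\tfrac fm}\Big).$$

**Earlier rounds.** Let $\pi$ be shorter. Each endpoint of $I(x,\pi)$ lies in the interval of some one-round extension of $\pi$. Pass from the first extension to the second by changing the views of at most $f$ nodes at a time. This uses $\lceil n/f\rceil+1$ prefixes, and consecutive intervals overlap. By backward induction, the interval $I(x)$ of the empty prefix has length at most $a\,s(x)$.

**Chains.** Along a chain, consecutive intervals $I(x^k)$ overlap. Each $I(x)$ contains $\bar y$, which is an average of the numbers $\bar y_C$. By (5), it thus contains a point within $\sqrt\lambda\,s(x)$ of $\bar x$. Adding the lengths proves (3). ∎

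### A.4 Proofs of Lemmas 2 and 4

**Structure of one round.** Let $x_{(1)}\le\dots\le x_{(m)}$ be the values of $C$, with mean $\mu$ and standard deviation $s$. Let $w_1\le\dots\le w_n$ be the values of all nodes. A node heard by nobody in $C$ is given an arbitrary value. Put $u_j=w_{f+j}$ for $1\le j\le r+f$.

Since $f$ nodes lie outside $C$, we have $x_{(j)}\le u_j\le x_{(j+f)}$. Match $u_j$ with $x_{(j)}$ if $u_j<\mu$, and with $x_{(j+f)}$ otherwise. This matching is injective and does not decrease the distance to $\mu$. Therefore
$$\sum_j(u_j-\mu)^2\le ms^2.\tag{6}$$

A value surviving in a trimmed view has at least $f$ values on each side of it. So every trimmed view $t$ is a subsequence of $u$, and
$$x_{(j)}\le u_j\le t_j\le u_{j+f}\le x_{(j+2f)}.\tag{7}$$
Thus $\bar t$ lies between the means of two $r$-subsets of $C$, and (4) gives
$$|\bar t-\mu|\le\sqrt{\lambda_0}\,s.\tag{8}$$

**Later rounds.** By (7), the trimmed means stay in the range of the correct values. They differ by at most
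$$\frac1r\sum_{j=1}^r(u_{j+f}-u_j)=\frac1r\sum_{j=1}^f(u_{r+j}-u_j),$$
which is at most $f/r$ times the length of that range.

Suppose the first-round outputs are within $Ds$ of each other and within $Bs$ of $\mu$. A variance is at most a quarter of the squared range, so Algorithm 1 then guarantees
$$\alpha=\tfrac14D^2(f/r)^{2K-2},\qquad\lambda=B^2.\tag{9}$$

**Proof of Lemma 2.** Write $G=G_{a,b}$. Admissibility and the chain with $L=0$ give
$$\bar t-b\,s(t)\le G(t)\le\bar t+(a+b)s(t).$$
The function $G$ is invariant under permutations. Two trimmed views $t,t'$ are $r$-element subsequences of the same $r+f$ values, so after reordering they differ in at most $f$ coordinates. Appending $t'$ to a chain ending at $t$ shows that $G(t')\le G(t)+a\,s(t')$.

By (6), every trimmed view has $s(t)\le\sqrt{m/r}\,s$. Together with (8), this lets us use (9) with $D=a\sqrt{m/r}$ and $B=\sqrt{\lambda_0}+(a+b)\sqrt{m/r}$. ∎

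**Proof of Lemma 4.** Set $\omega_j=0$ outside $[r]$. By (7), the first-round outputs lie in an interval of length $\sum_j(\omega_{j-f}-\omega_j)(u_j-\mu)$. Also $G(t)-\bar t=\sum_{j=1}^r(\omega_j-1/r)(t_j-\mu)$. By Cauchy–Schwarz, (6) and (8), we may take
$$D^2=m\sum_j(\omega_j-\omega_{j-f})^2,\qquad B=\sqrt{\lambda_0}+\sqrt{m\Big(\sum_j\omega_j^2-\frac1r\Big)}.$$

For uniform weights, $D^2\le2fm/r^2$ and $B=\sqrt{\lambda_0}$. For the other weights, the triangle inequality gives $D^2\le mf^2W$, where $W=\sum_j(\omega_j-\omega_{j-1})^2$.

Trapezoidal weights have normalizer $h(r+1-h)$. Thus
$$W=\frac2{h(r+1-h)^2}\le\frac8{hr^2},\qquad\sum_j\omega_j^2\le\max_j\omega_j\le\frac1r+\frac{2h}{r^2}.$$
Parabolic weights have normalizer $r(r+1)(r+2)/6$. Thus
$$W=\frac{12}{r(r+1)(r+2)},\qquad\sum_j\omega_j^2=\frac{6(r^2+2r+2)}{5r(r+1)(r+2)}\le\frac6{5r}.$$
Substitute these bounds in (9). ∎

### A.5 Proof of Lemma 3

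**Part (i).** Let $x^k$ consist of the integers $kf+1,\dots,kf+N$, with $j$ stored in coordinate $j\bmod N$. This is a chain with $s_k\le N/\sqrt{12}$ and $\bar x^L-\bar x^0=Lf$. Divide (3) by $L$ and let $L\to\infty$.

**Part (ii).** Put $L=\lceil4b^2/\nu\rceil$. Then $L+1\le5b^2/\nu$, so $Lf\le N$. Start with $L$ blocks of $f$ entries at $-1$, and all other entries at $0$. Move the blocks to $+1$ one at a time. Since $s_k\le\sqrt{L\nu}$, (3) gives
$$2L\nu\le\big(2b+a(L+1)\big)\sqrt{L\nu}.$$
As $\sqrt{L\nu}\ge2b$, we get $a(L+1)\ge2b$, which proves (ii).

**The extremal trajectory.** On $[-\tau_*,\tau_*]$ define
$$p=1+e^\tau,\quad q=1+e^{-\tau},\quad S=p+q=pq,\quad U=2\int_\tau^{\tau_*}q^2,\quad V=2\int_{-\tau_*}^\tau p^2.$$
We claim that
$$U+V=S^2,\qquad Z:=\int_{-\tau_*}^{\tau_*}S=4\kappa\,S(\tau_*).\tag{10}$$
Both $U+V$ and $S^2$ have derivative $2(p^2-q^2)$. Put $E=e^{\tau_*}$. Their difference at $\tau_*$ is $4\tau_*-6-8/E-2/E^2$, which vanishes by (1). Again by (1), $Z=4\tau_*+2(E-1/E)=2E(1+1/E)^3$, while $S(\tau_*)=E(1+1/E)^2$. This proves (10).

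**Part (iii).** Put $L=\lceil\tau_*b^2/(\kappa^2\nu)\rceil$ and $\xi=L\nu/(2\tau_*)$. Then $L\to\infty$, $L\nu\to0$ and $\xi\sim b^2/(2\kappa^2)$. Let $\tau_k=-\tau_*+2\tau_*k/L$.

Take $L$ blocks of $f$ entries, and keep all other entries at $0$. Block $k$ starts at $-q(\tau_k)$ and moves to $p(\tau_k)$ at step $k$. Bound each variance by the second moment. Riemann sums and (10) give, uniformly in $k$,
$$s_k\le(1+o(1))\sqrt{\xi/2}\,S(\tau_k),\qquad \bar x^L-\bar x^0\sim\nu\sum_{k=0}^LS(\tau_k)\sim\xi Z.$$
Dividing (3) by $Z\sqrt{\xi/2}$ yields
$$(1-o(1))\sqrt{2\xi}\le\frac b{2\kappa}+\frac{a\xi}\nu.$$
Since $\sqrt{2\xi}\sim b/\kappa$, part (iii) follows.

**The potential.** We construct $\Phi:[0,\infty)^2\to\mathbb R$ with
$$\Phi(X,0)=-4\kappa\sqrt X,\qquad\Phi(0,Y)=4\kappa\sqrt Y,\tag{11}$$
such that, for all $X,Y,A,B\ge0$,
$$(\sqrt A+\sqrt B)^2\le\frac{\sqrt{X+Y+A}+\sqrt{X+Y+B}}2\,\big(\Phi(X,Y+B)-\Phi(X+A,Y)\big).\tag{12}$$

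The ratio $V/(U+V)$ increases strictly from $0$ to $1$. So each nonzero point of the quadrant is uniquely $\rho^2(U(\tau),V(\tau))$ with $\rho>0$. These coordinates have Jacobian $2\rho^3(UV'-VU')>0$. Set
$$\Phi=2\rho\,(V/p-U/q),$$
and extend it continuously by $\Phi(0,0)=0$. Writing $R=\sqrt{X+Y}=\rho S$ and evaluating at $\pm\tau_*$ gives (11).

We claim that $\nabla\Phi=\rho^{-1}(-1/q,\,1/p)=(-p,q)/R$. Indeed, the product of this vector with $2\rho(U,V)$ is $\partial_\rho\Phi$, and its product with $\rho^2(U',V')$ is $2\rho S$. Since $p'/p^2=-q'/q^2=1/S$, we also have
$$\partial_\tau\Phi=2\rho\big(2p+2q-(U+V)/S\big)=2\rho S.$$

Because $1/p+1/q=1$, the derivative of $\Phi$ in direction $(-A,B)$ satisfies
$$(pA+qB)/R\ge(\sqrt A+\sqrt B)^2/R.$$
Along the segment in (12), $R^2$ is affine, so $1/R$ has average $2/(R_{\rm start}+R_{\rm end})$. Integration proves (12). A nontrivial segment can meet the origin only at an endpoint, where continuity applies.

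**Part (iv), short chains.** Suppose $L\nu\le\theta$. Translate the chain so that a vector with the smallest $s_k$ has mean zero. At most a fraction $\theta$ of the coordinates ever change. Applying (4) to the remaining coordinates, in that vector and in $x^k$, gives $|\bar x^k|\le2\sqrt{\theta/(1-\theta)}\,s_k$. Hence
$$\frac1N\sum_i(x_i^k)^2\le\gamma^2s_k^2.\tag{13}$$

Let $A_k$ be the sum of $(x_i^0)^2/N$ over the coordinates that change for the *first* time at step $k$. Let $B_k$ be the sum of $(x_i^L)^2/N$ over those that change for the *last* time at step $k$. Each set has at most $f$ elements, so
$$\bar x^L-\bar x^0\le\sqrt\nu\sum_{k=1}^L(\sqrt{A_k}+\sqrt{B_k}).$$

Put $X_k=\sum_{l>k}A_l$, $Y_k=\sum_{l\le k}B_l$ and $R_k=\sqrt{X_k+Y_k}$. In $x^k$, the coordinates counted by $X_k$ still have their initial values, and those counted by $Y_k$ already have their final values. These two sets are disjoint, so (13) gives $R_k\le\gamma s_k$.

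Apply (12) to each step from $(X_{k-1},Y_{k-1})$ to $(X_k,Y_k)$. The increments of $\Phi$ are nonnegative, and by (11) they sum to $4\kappa(R_0+R_L)$. Cauchy–Schwarz and the AM–GM inequality give
$$\bar x^L-\bar x^0\le2\sqrt{\kappa\nu(R_0+R_L)\sum_{k=1}^L\frac{R_{k-1}+R_k}2}\le\gamma\beta(s_0+s_L)+\frac{\gamma\kappa\nu}\beta\sum_{k=1}^L\frac{s_{k-1}+s_k}2.\tag{14}$$

**Part (iv), arbitrary chains.** Let $M=\lceil\beta/\nu\rceil$. Divide $\{0,\dots,L\}$ into consecutive groups of $M$ indices and a smaller remainder. In each full group, cut the chain at an index minimizing $s_k$. Every piece has at most $2M$ steps, and $2M\nu\le\theta$, so (14) applies to it.

Sum (14) over the pieces. The cuts add at most $(2\gamma\beta/M)\sum_ks_k\le2\gamma\nu\sum_ks_k$. This proves (iv). ∎

### A.6 Proof of Lemma 5

Partition the nodes into sets $J_0,J_1,J_2$ of sizes $n-2f,f,f$. Give input $0$ to $J_0$ and input $1$ to the others. Take a clean execution in which the nodes of $J_0\cup J_1$ hear only each other. Changing the inputs of $J_2$ to $0$ would not affect $J_0$. Unanimity for $J_0\cup J_2$ therefore forces $J_0$ to output $0$.

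In the original execution, let $C$ consist of $J_1\cup J_2$ and $r$ nodes of $J_0$. Then $\bar x_C=\sqrt{\lambda_0}\,s_C(x)>0$. Applying (4) to those $r$ nodes gives $|\bar y_C|\le\sqrt{\lambda_0}\,s_C(y)\le\sqrt{\lambda_0\alpha}\,s_C(x)$. Hence $\sqrt{\lambda_0}\le\sqrt\lambda+\sqrt{\lambda_0\alpha}$. ∎

## B. Proof of Theorem 2

Part (b) follows from Lemma 4 with $K=1$.

### B.1 Contraction for $n>4f$

Translate so that $\bar x_C=0$. We first prove that
$$\sum_{i\in C}x_ig_i\le-\frac{n-4f}{12}\sum_{i\in C}x_i^2.\tag{15}$$

Order all nodes by their values $w_1\le\dots\le w_n$, as in Appendix A.4. For $i\in C$ with received list $v$,
$$\operatorname{tr}(v-x_i)\le\sum_{j\in C}(x_j-x_i)_+,\qquad\operatorname{tr}(x_i-v)\ge\sum_{l>2f}(x_i-w_l)_+.\tag{16}$$
The first bound holds because at most $f$ received values come from outside $C$. The second holds because $f$ values are missing and $f$ more are discarded. The mirror images of both bounds also hold.

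The rule commutes with negation, so we may assume that $n_+\ge n/2$ nodes have nonnegative values. Put $k=n_+-2f\ge(n-4f)/2$. Split $C$ into $C_+=\{i:x_i\ge0\}$ and its complement $C_-$. Write $E_\pm=\sum_{i\in C_\pm}x_i^2$.

**Negative nodes.** The lowest $n-2f$ nodes consist of all negative nodes and $k$ nonnegative ones. For $i\in C_-$, the mirror image of (16) therefore gives
$$g_i\ge\sum_{j\in C_-}(x_j-x_i)-kx_i.$$
Multiply by $x_i<0$ and sum. Since $\sum_{i,j\in C_-}x_i(x_j-x_i)\le0$,
$$\sum_{i\in C_-}x_ig_i\le-kE_-.\tag{17}$$

**Nonnegative nodes.** Let $D$ be the part of $C_+$ among the lowest $2f$ nodes. Put $H=C_+\setminus D$ and $h=|H|$. Then
$$|D|\le(2f-n+n_+)_+\le k,\qquad h\ge\min\{n_+,n-2f\}-f\ge n/4.$$
Let $A$ and $A_H$ be the sums of the values in $C_+$ and in $H$. The values in $C_-$ sum to $-A$, so $A^2\le(n/2)E_-\le2hE_-$.

Values in $D$ lie between $0$ and every value in $H$. So (16) gives $g_i\le A_H-hx_i$ for $i\in H$, and $g_i\le A-hx_i$ for $i\in D$. Hence
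$$F:=\sum_{i\in C_+}x_ig_i\le\Big(A_H^2-h\sum_{i\in H}x_i^2\Big)+\sum_{i\in D}x_i(A-hx_i).$$

We bound this in two ways. The first bracket is nonpositive and each remaining term is at most $A^2/(4h)$, so $F\le kE_-/2$. Also $0\le A_H\le A$, so
$$F\le A^2-hE_+\le h(2E_--E_+).$$
Combine the two bounds, giving weight $k/(6h)<1$ to the second. We obtain $F\le\frac56kE_--\frac16kE_+$. Adding (17) proves (15).

**The step.** By (16) and its mirror image, $|g_i|\le\sum_{j\in C}|x_j-x_i|$. Thus $\sum_Cg_i^2\le2m^2\sum_Cx_i^2$. With (15), this yields
$$\Gamma_C(y)\le\Big(1-\frac{\eta(n-4f)}6+2\eta^2m^2\Big)\Gamma_C(x)=(1-\delta)\Gamma_C(x)$$
and $\bar y_C^{\,2}\le2\eta^2m^2\,\Gamma_C(x)=\delta\,\Gamma_C(x)$. This proves (a). ∎

### B.2 Impossibility for $n\le4f$

Give input $0$ to $\lfloor n/2\rfloor$ nodes and input $1$ to the rest. Each class has between $f$ and $2f$ members. Take a clean execution in which each node misses $f$ nodes of the other class.

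Fix a node $i$, and change the inputs of the nodes it misses to $x_i$. Its output is unaffected, and at least $m$ nodes now have input $x_i$. Unanimity gives $y_i=x_i$. Hence $y=x$ in the original execution. Every $m$-set contains both values, so $\alpha\ge1$. ∎

### B.3 Pivot-Free Schemes

Let $n=4f+\Delta$ with $1\le\Delta\le f$. Write $G_j$ for the output on a view with $j$ ones and $m-j$ zeros. Unanimity gives $G_f=0$ and $G_{2f+\Delta}=G_{m-f}=1$.

Suppose that, for some input, every node can be shown either $j$ or $j'$ ones. Splitting $C$ as evenly as possible between these two views gives
$$|G_j-G_{j'}|\sqrt{m^2-1}\le2\sqrt\alpha\;m\,s_C(x).$$

We use this for two inputs.

- With $2f$ ones, every node can be shown $f$ or $2f$ ones. Choose $C$ with $f$ ones, so that $m\,s_C(x)=\sqrt{f(2f+\Delta)}$.
- With $3f$ ones, every node can be shown $2f$ or $2f+\Delta$ ones. Choose $C$ with $3f$ ones, so that $m\,s_C(x)=\sqrt{3f\Delta}$.

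Adding the two inequalities gives
$$\sqrt{m^2-1}\le2\sqrt\alpha\,\Big(\sqrt{f(2f+\Delta)}+\sqrt{3f\Delta}\Big).$$
As $\Delta/f\to0$, we have $f\to\infty$ and $m/f\to3$. Therefore $\alpha\ge9/8-o(1)$, which proves (c). ∎
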